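# A Short Proof of the Monotone Convergence of the Nonlinear Multisplitting AOR Method for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of Bai's monotone convergence theorem for the parallel nonlinear multisplitting AOR method, with its hypotheses and conclusions unchanged. The splittings are continuous, antitone in the first argument, and off-diagonally antitone and strictly diagonally isotone in the second; the parameters satisfy $0\le r\le1$ and $0<\omega\le1$; and the starting vector is feasible. Both branches of the scalar step of the method compute the zero of a single increasing function. The resulting sign identity shows that one iteration is a continuous isotone self-mapping of a box, whose fixed points are exactly the solutions in that box. The comparison theorem for $\omega$, and the global convergence theorem for surjective $M$-functions, follow in a few lines each.

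**Keywords**—Nonlinear complementarity problem, Nonlinear multisplitting, Isotone mapping, Monotone convergence.

## 1. INTRODUCTION

Let $\mathbb R^n$ be ordered componentwise, with nonnegative orthant $\mathbb R^n_+$ and inner product $(\cdot,\cdot)$. For a mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x^*$ with

$$x^*\ge0,\qquad F(x^*)\ge0,\qquad (x^*,F(x^*))=0. \tag{1.1}$$

For $Z$-functions, this problem was studied by Moré [2], who obtained solutions as monotone limits of serial underrelaxation methods, and by Tamir [3]. The corresponding theory for equations goes back to Rheinboldt [4], and nonlinear multisplittings were developed by Frommer [5]. Bai [1] combined these lines of work in a parallel accelerated overrelaxation (AOR) method. His main theorem, restated as Theorem 1 below, says that under monotonicity conditions on the splittings, the iterates decrease from any feasible vector to the greatest solution below it. The only proof of this theorem known to us is the original one. It takes several pages, and follows the auxiliary sequences of all the processors through three separate inductions, with case distinctions according to which branch of the method is taken.

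In this paper, we prove the same theorem from one sign identity, (3.4) below. This identity yields the continuity and the isotonicity of the iteration mapping and identifies its fixed points, so that no auxiliary sequences or sets of active indices are needed. The other two theorems of [1] then follow quickly.

The general tools are classical. Monotone iteration in an order interval is due to Kantorovich [6]; see also [7, Section 13.2]. Isotone coordinate updates underlie the theory of Jacobi and Gauss-Seidel methods for $Z$-functions [2,4,8], and the reformulation of (1.1) as $\min\{x,F(x)\}=0$ is standard [9]. Our contribution is to apply this reformulation inside each splitting, and to draw all the required properties from the sign of the result. No theorem from these sources is assumed in the proofs.

## 2. THE NONLINEAR MULTISPLITTING AOR METHOD

Let $J_1,\dots,J_\alpha$ be nonempty, possibly overlapping, sets with union $\{1,\dots,n\}$. Let $E_i=\operatorname{diag}(e^{(i)}_1,\dots,e^{(i)}_n)$ be nonnegative matrices with $\sum_iE_i=I$ and $e^{(i)}_m=0$ for $m\notin J_i$. The pairs $(f^{(i)},E_i)$, $i=1,\dots,\alpha$, form a *nonlinear multisplitting* of $F$ if the mappings $f^{(i)}:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ satisfy $f^{(i)}(x;x)=F(x)$ for all $x$.

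The following is the NMAOR$(r,\omega)$-method of [1], in lighter notation.

**METHOD.** Given $x=x^p$, each processor $i$ runs through $m=1,\dots,n$. If $m\notin J_i$, it sets $z^i_m=x_m$. If $m\in J_i$, it forms

$$g(t)=f^{(i)}_m\left(x;\,z^i_1,\dots,z^i_{m-1},t,x_{m+1},\dots,x_n\right) \tag{2.1}$$

and sets

$$s^i_m=\begin{cases}0,&\text{if } g(0)\ge0,\\ \text{a solution of } g(t)=0,&\text{otherwise,}\end{cases} \tag{2.2}$$

$$z^i_m=\max\{0,\;rs^i_m+(1-r)x_m\}. \tag{2.3}$$

The next iterate is $x^{p+1}=T(x)$, where

$$T_m(x)=\sum_{i:\,m\in J_i}e^{(i)}_m\max\{0,\;\omega s^i_m+(1-\omega)x_m\},\qquad m=1,\dots,n. \tag{2.4}$$

Here $r$ is the relaxation factor and $\omega$ is the acceleration factor. Special choices of them give the multisplitting Jacobi, Gauss-Seidel and SOR methods. Numerical experiments are reported in [1].

## 3. DEFINITIONS AND PRELIMINARY RESULTS

We write $D=\{x\in\mathbb R^n_+\mid F(x)\ge0\}$ for the feasible set, $[0,b]$ for the box $\{x\mid 0\le x\le b\}$, and $\operatorname{sgn}t\in\{-1,0,1\}$ for the sign of $t$. A mapping is *isotone* if it preserves the order $\le$. Put

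$$H_m(x)=\min\{x_m,F_m(x)\},\qquad m=1,\dots,n.$$

Then $x$ solves (1.1) if and only if $H(x)=0$.

The hypothesis of [1] is that each $f^{(i)}(x;y)$ is continuous, antitone in $x$, and off-diagonally antitone and strictly diagonally isotone in $y$. Written out, it reads as follows.

**CONDITION (A).** *For all $i$ and $m$, the function $f^{(i)}_m(x;y)$ is continuous, nonincreasing in every $x_j$ and in every $y_j$ with $j\ne m$, and strictly increasing in $y_m$.*

Since $F(x)=f^{(i)}(x;x)$, Condition (A) makes $F$ a *$Z$-function*, that is,

$$u\le v,\quad u_m=v_m\quad\Longrightarrow\quad F_m(v)\le F_m(u). \tag{3.1}$$

A $Z$-function is an *$M$-function* if it is also *inverse isotone*, meaning that $F(u)\le F(v)$ implies $u\le v$.

In the two lemmas below, we assume (A), take $r\in[0,1]$ and $\omega\in(0,1]$, and fix $b\in D$ and $B=[0,b]$. The first lemma concerns a single scalar step.

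**LEMMA 1.** *Let $m\in J_i$. For $x,z\in B$, the rule (2.2), applied to*

$$g(t)=f^{(i)}_m(x;z_1,\dots,z_{m-1},t,x_{m+1},\dots,x_n),$$

*determines a unique number $\sigma(x,z)\in[0,b_m]$. The function $\sigma$ is continuous and isotone on $B\times B$, and*

$$\operatorname{sgn}\big(x_m-\sigma(x,z)\big)=\operatorname{sgn}H_m(x)\qquad\text{if } z_j=x_j\text{ for all } j<m. \tag{3.2}$$

**PROOF.** Put $h(t;x,z)=\min\{t,g(t)\}$. By (A), this function is continuous, strictly increasing in $t$, and nonincreasing in $(x,z)$. Hence

$$h(0;x,z)\le0\le H_m(b)=h(b_m;b,b)\le h(b_m;x,z), \tag{3.3}$$

so $h(\cdot\,;x,z)$ has exactly one real zero $\sigma(x,z)$, and it lies in $[0,b_m]$. This zero is the number prescribed by (2.2): it is $0$ if $g(0)\ge0$, and otherwise it is positive and is therefore the unique zero of $g$. As $h$ increases strictly in $t$,

$$\operatorname{sgn}\big(t-\sigma(x,z)\big)=\operatorname{sgn}h(t;x,z)\qquad\text{for all } t\in\mathbb R. \tag{3.4}$$

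The remaining assertions are read off from (3.4). For each $t$, the sets $\{\sigma<t\}=\{h(t;\cdot)>0\}$ and $\{\sigma>t\}=\{h(t;\cdot)<0\}$ are open in $B\times B$, so $\sigma$ is continuous. If $(x,z)\le(x',z')$ and $t=\sigma(x,z)$, then $h(t;x',z')\le h(t;x,z)=0$, so $t\le\sigma(x',z')$. Finally, if $z_j=x_j$ for $j<m$, then $h(x_m;x,z)=H_m(x)$, and (3.2) is the case $t=x_m$. ∎

The second lemma concerns a whole iteration.

**LEMMA 2.** *$T$ is a well-defined, continuous and isotone mapping of $B$ into $B$. A vector $x\in B$ satisfies $T(x)=x$ if and only if it solves (1.1).*

**PROOF.** Every quantity in the method is obtained from $x$ and earlier quantities by applying a function $\sigma$ of Lemma 1 or by taking a convex combination. The maxima with $0$ have no effect, since the numbers involved are nonnegative. Thus $s^i_m$, $z^i_m$ and $T_m(x)$ are, successively, continuous isotone functions of $x\in B$ with values in $[0,b_m]$. Moreover,

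$$x_m-T_m(x)=\omega\sum_{i:\,m\in J_i}e^{(i)}_m\,(x_m-s^i_m). \tag{3.5}$$

Now fix $x\in B$. We claim that if $H_j(x)=0$ for all $j<m$, then

$$\operatorname{sgn}(x_m-s^i_m)=\operatorname{sgn}H_m(x)\qquad\text{for every } i\text{ with } m\in J_i. \tag{3.6}$$

Indeed, by induction on $m$, we have $s^i_j=x_j$ for all $j<m$ in $J_i$. Hence $z^i_j=x_j$ for all $j<m$, and (3.2) applies.

The weights in (3.5) are nonnegative with sum $1$, and $\omega>0$. So whenever (3.6) holds, $x_m-T_m(x)$ also has the sign of $H_m(x)$. If $H(x)=0$, this gives $T_m(x)=x_m$ for every $m$. If $H(x)\ne0$, it gives $T_m(x)\ne x_m$ for the first $m$ with $H_m(x)\neq0$. ∎

## 4. CONVERGENCE ANALYSIS OF THE NMAOR$(r,\omega)$-METHOD

We begin with the main theorem, [1, Theorem 1].

**THEOREM 1.** *Let $(f^{(i)},E_i)$, $i=1,\dots,\alpha$, be a nonlinear multisplitting of $F$ satisfying (A). Let $r\in[0,1]$, $\omega\in(0,1]$ and $x^0\in D$. Then the iterates $x^p$ of the NMAOR$(r,\omega)$-method are well defined, and*

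(a) *$0\le x^{p+1}\le x^p$ for all $p\ge0$;*

(b) *$x^p$ converges to a vector $x^*$ with $0\le x^*\le x^0$;*

(c) *$x^*$ solves (1.1);*

(d) *every solution $y^*$ of (1.1) with $0\le y^*\le x^0$ satisfies $y^*\le x^*$.*

*If, in addition, $F(0)\le0$, then $F(x^*)=0$.*

**PROOF.** Apply Lemma 2 with $b=x^0$. The iterates exist and lie in $[0,x^0]$. In particular $x^1\le x^0$, and applying the isotone mapping $T$ repeatedly gives (a), and hence (b). By continuity $T(x^*)=x^*$, which is (c). A solution $y^*\in[0,x^0]$ is a fixed point, so $y^*=T^p(y^*)\le T^p(x^0)=x^p$ for all $p$, and (d) follows.

Suppose that $F(0)\le0$. If $x^*_m>0$, then $F_m(x^*)=0$ by (c). If $x^*_m=0$, then $0\le F_m(x^*)\le F_m(0)\le0$ by (3.1). ∎

The next result, [1, Theorem 2], compares two acceleration factors. For comparisons of monotone iteration functions in general, see [10].

**THEOREM 2.** *Assume (A), and let $r\in[0,1]$ and $0<\omega<\omega'\le1$. Let $\{x^p\}$ and $\{y^p\}$ be generated from the same $x^0\in D$ with the parameters $(r,\omega)$ and $(r,\omega')$, respectively. Then both sequences decrease to the greatest solution $x^*$ of (1.1) in $[0,x^0]$, and*

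$$x^p\ge y^p\ge x^*,\qquad p=0,1,2,\dots.$$

**PROOF.** By Theorem 1, only $y^p\le x^p$ needs proof. Let $T'$ be the iteration mapping for $(r,\omega')$. The numbers $s^i_m$ in (3.5) do not depend on $\omega$. So if $y^p\le x^p$, then

$$y^{p+1}=T'(y^p)\le T'(x^p)=x^p-\frac{\omega'}{\omega}\,(x^p-x^{p+1})\le x^{p+1},$$

because $x^p-x^{p+1}\ge0$ and $\omega'/\omega>1$. ∎

We turn to global convergence. The following statement contains [1, Theorem 3], where the extra hypothesis in its last sentence is assumed throughout.

**THEOREM 3.** *Assume (A), let $F$ be surjective and inverse isotone, and let $r\in[0,1]$ and $\omega\in(0,1]$. Then (1.1) has exactly one solution, and the NMAOR$(r,\omega)$-method converges to it from every $x^0\in\mathbb R^n_+$. If each $f^{(i)}_m(x;y)$, as a function of $y_m$ alone, also maps $\mathbb R$ onto $\mathbb R$, then the method converges to this solution from every $x^0\in\mathbb R^n$.*

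**PROOF.** Uniqueness is classical [2,3], and we include the argument. Let $u,v$ be solutions, and let $w=\min\{u,v\}$ componentwise. If $v_m=w_m$, then $F_m(v)\le F_m(w)$ by (3.1). Otherwise $v_m>u_m=w_m\ge0$, and $F_m(v)=0\le F_m(u)\le F_m(w)$, again by (3.1). Thus $F(v)\le F(w)$, so $v\le w\le u$. By symmetry, $u=v$.

Given $x^0\ge0$, choose $b$ with $F(b)=\max\{F(x^0),0\}$ componentwise. Inverse isotonicity gives $b\ge x^0$, so $b\in D$. By Lemma 2,

$$T^p(0)\le x^p\le T^p(b),\qquad p=0,1,2,\dots.$$

Since $T(0)\ge0$ and $T(b)\le b$, the two outer sequences are monotone in $[0,b]$. They therefore converge to fixed points of $T$, which are solutions of (1.1). By uniqueness the two limits coincide, and $x^p$ has the same limit.

Under the extra hypothesis, the equation in (2.2) is uniquely solvable for arbitrary data. So $x^1$ exists for every $x^0\in\mathbb R^n$, and $x^1\ge0$ by (2.4). The case already proved now applies from $x^1$. ∎

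## 5. SOME REMARKS

**REMARK 1.** The point specific to multisplittings is that the corrections of different processors might cancel in the average (2.4). Formula (3.6) excludes this: at the first component where $H(x)$ is nonzero, all processors that treat this component move strictly in the same direction. The idea of using the average one component at a time comes from the proof of (c) in [1], where it is applied to the largest and smallest limits of the processors' values. Here it is applied to an arbitrary vector of the box, which also shows that solutions are fixed points and so makes (d) immediate.

**REMARK 2.** We work in a box because the iterates need not stay feasible. Take $n=\alpha=2$, $r=\omega=1$ and $F(x)=(x_1,\,x_2-x_1)^T$, with

$$f^{(1)}(x;y)=F(y),\qquad J_1=\{1,2\},\qquad E_1=\operatorname{diag}(\tfrac12,1),$$

$$f^{(2)}(x;y)=F(y)+y-x,\qquad J_2=\{1\},\qquad E_2=\operatorname{diag}(\tfrac12,0).$$

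Condition (A) holds, and $T(x)=(x_1/4,\,0)^T$ for $x\ge0$. From $x^0=(1,1)^T\in D$ we obtain $x^p=(4^{-p},0)^T\notin D$ for every $p\ge1$. In the proof of Theorem 1, feasibility is needed only for the corner $x^0$ of the box, in (3.3).

**REMARK 3.** The word "strictly" cannot be deleted from (A). Take $n=\alpha=1$, $f^{(1)}\equiv0$, $\omega=1$ and $x^0=1$. Then $x^p=0$ for $p\ge1$, while $y^*=1$ is also a solution, so (d) fails. No equation is ever solved in this example. Hence the modified choice of root proposed in [1, Remark 4] for the nonstrict case does not restore (d).
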